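\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{Code Size up to a Factor $1+o(1)$ for a Class of\\
Covariant Classical--Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Winter's coding theorem and strong converse give the logarithm of the maximal
code size of a classical--quantum channel to within $O(\sqrt n)$. The best
later estimates leave an undetermined bounded term. We reduce the error to
$o(1)$ for channels that are covariant under a multiplicity--free
representation of a finite group acting transitively on the inputs, and whose
output states are invertible and do not commute with their average. Random
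codes are optimal for these channels up to a factor $1+o(1)$ in size. Under an
additional nonlattice condition, which excludes qubits, the maximal code size
is asymptotically $2/\pi$ times the hypothesis testing bound times an explicit
single--letter factor.
\end{abstract}

\section{Introduction}

The capacity $C$ of a classical--quantum channel was found by
Holevo~\cite{holevo} and by Schumacher and Westmoreland~\cite{sw}. Let
$N(n,\lambda)$ be the largest size of a code of length $n$ with error
probability $\lambda$. Winter~\cite{winter} proved
$|\log N(n,\lambda)-nC|\le K\sqrt n$, which contains the strong converse (see
also Ogawa and Nagaoka~\cite{on}). Tomamichel and Tan~\cite{tt} found the
coefficient of $\sqrt n$. Recently Baghali Khanian, Hayashi, Leung, Salek and
Smith~\cite[Theorem 2.11]{khlss} obtained
\begin{equation}\label{eq:third}
 \log N(n,\lambda)=nC+\sqrt{nV}\,\Phi^{-1}(\lambda)+\tfrac12\log n+O(1)
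\end{equation}
for a class that includes all channels treated here. So $N(n,\lambda)$ is known
up to an undetermined bounded factor. For classical channels
Moulin~\cite{moulin} bounded the corresponding constant from both sides; in the
weakly symmetric case his bounds are one nat apart.

We determine $N(n,\lambda)$ up to a factor $1+o(1)$ for the covariant channels
with invertible, noncommuting outputs specified in section~\ref{sec:channels}.
This needs a converse that is sharper than the hypothesis testing
bound~\cite{ppv,wr}. Section~\ref{sec:cutoff} studies a single codeword near
the decoding threshold. In section~\ref{sec:good} we add a little noise to the
decoder of an arbitrary good code, and deduce that its codewords cannot
interfere more favourably than random ones. The matching code bounds are in
section~\ref{sec:bounds}, and section~\ref{sec:testing} evaluates them.

Several tools come from earlier work. The Schur--Weyl cutoff below is that of
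Grootveld and Wilde~\cite{gw}. They also introduced a collective spectral shift
and square--root trace bounds, of which Lemma~\ref{lem:shift}
and~\eqref{eq:pbw} are variants. The proof of Lemma~\ref{lem:test} keeps the
remainder in a harmonic mean bound of the kind studied by Cheng and
Liu~\cite{cl}. We use the distributions of Nussbaum and Szko\l a~\cite{ns} and
Belavkin's weighted square--root measurement~\cite{belavkin}. The use of noise
in the converse was suggested by the fact that independent motion drives
particle systems to Poisson mixtures~\cite{liggett}.

\section{Prerequisites and notation}

Logarithms are natural and $\Phi$ is the standard normal distribution function.
The Hilbert--Schmidt, trace and operator norms are $\|\cdot\|$, $\|\cdot\|_1$
and $\|\cdot\|_\infty$. Braces $\{\cdots\}$ denote an indicator or a spectral
projector, and $s_\pm=\max(\pm s,0)$. Throughout,
\[ c=n^{-1/2}. \]
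The positive constants $K,\alpha$ may change from line to line. They do not
depend on $n$, nor on the parameters $A,k,\delta,\epsilon$ unless a subscript
says so. The symbols $O$ and $o$ refer to $n\to\infty$ with all parameters
fixed. Every estimate is uniform in the code and its size $M$.

Let $\psi(s)=s^2$ for $|s|\le1$ and $\psi(s)=2|s|-1$ otherwise. It is convex and
$\psi(2s)\le4\psi(s)$. So for selfadjoint operators
\[
 \tr\psi(X+X')\le2\tr\psi(X)+2\tr\psi(X'),\qquad
 \tr\psi(X)\le\min(\|X\|^2,2\|X\|_1).
\]
We use the integrals
\begin{equation}\label{eq:int}
 \sqrt s=\frac1\pi\int_0^\infty\log\Bigl(1+\frac s{v^2}\Bigr)dv,\qquad
 \frac1{\sqrt s}=\frac2\pi\int_0^\infty\frac{dv}{v^2+s}.
\end{equation}
Given positive operators $\rho_m,\Lambda_m$, put
$\mathsf S_m=\sqrt{\rho_m}\Lambda_m\sqrt{\rho_m}$,
$\mathsf S=\sum_m\mathsf S_m$ and
$D_m=\mathsf S^{-1/2}\mathsf S_m\mathsf S^{-1/2}$. Then $\sum_mD_m\le1$.
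Expanding
$\|\sqrt{\Lambda_m}(\sqrt{\rho_m}\mathsf S^{-1/2}\sqrt{\rho_m}-1)\|^2\ge0$
gives
\begin{equation}\label{eq:srm}
 \tr\rho_mD_m\ge2\tr\mathsf S_m\mathsf S^{-1/2}-\tr\Lambda_m .
\end{equation}

We also need the inequalities of Berry--Esseen, Hoeffding and Powers--St\o rmer
($\|\sqrt X-\sqrt{X'}\|^2\le\|X-X'\|_1$), and Stone's local limit
theorem~\cite{stone} in the following form. Let $(S_k,S_k')$ be a sum of $k$
i.i.d.\ finitely supported vectors in $\mathbb Z^p\times\mathbb R$, and suppose
the differences of support points generate a dense subgroup. Let $g_k$ be the
Gaussian density with the mean and covariance of the sum. Then for continuous
$\varphi$ of compact support, uniformly in $j$ and $s$,
\begin{equation}\label{eq:stone}
 \E\,\{S_k=j\}\varphi(S_k'-s)=g_k(j,s)\textstyle\int\varphi+o(k^{-(p+1)/2}).
\end{equation}
By uniformity this extends to continuous $\varphi$ of exponential decay.

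\section{Covariant channels and codes}\label{sec:channels}

A channel assigns to each letter $x$ of a finite set $\mathcal X$ a state $W_x$
on a Hilbert space $\mathcal H$ of dimension $d$. A code of size $M$ consists of
words in $\mathcal X^n$, with product output states $\rho_1,\dots,\rho_M$, and
operators $D_m\ge0$ with $\sum_mD_m\le1$. As in~\cite{winter}, $N(n,\lambda)$ is
the largest $M$ for which $\tr\rho_mD_m\ge1-\lambda$ can hold for all $m$.
Let $\sigma$ be the uniform average of the $W_x$. We assume:
\begin{itemize}
\item[(A1)] A finite group $G$ acts transitively on $\mathcal X$, and
 $W_{gx}=U_gW_xU_g^*$ for a multiplicity--free unitary representation $U$.
\item[(A2)] The states $W_x$ are invertible.
\item[(A3)] The states $W_x$ do not commute with $\sigma$.
\end{itemize}
One example is the binary qubit channel with Bloch vectors $(\pm a,0,b)$, where
$ab\ne0$ and $a^2+b^2<1$. More generally, take $W_x=U^xW_0U^{-x}$ with $U$ a
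unitary of finite order and simple spectrum; then almost every $W_0$ qualifies.
We identify letters that have the same state, and fix a letter $0$.

Let $\pi_1,\dots,\pi_q$ be the projectors onto the irreducible subspaces, so
that $\sigma=\sum_\kappa s_\kappa\pi_\kappa$. Draw a label $\kappa$ and an
eigenvalue $w$ of $W_0$ with probability $w\tr(\pi_\kappa\{W_0=w\})$, and put
$\iota=\log(w/s_\kappa)$. Then $\E\iota=D(W_0\|\sigma)=C$. Define
\[
 V=\operatorname{Var}\iota,\qquad
 \eta=\operatorname{Var}(\E[\iota|\kappa])/V .
\]
By (A3) some $\pi_\kappa$ overlaps two eigenspaces of $W_0$, so $V>0$ and
$\eta<1$. Consider the numbers $\log(w/w')$ for all pairs of eigenvalues whose
eigenspaces overlap a common $\pi_\kappa$. We call the channel
\emph{nonlattice} if these numbers generate a dense subgroup of $\mathbb R$. In
the last example this holds for almost every $W_0$ when $d\ge3$. It never holds
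when $d=2$.

Put $\rho=W_0^{\otimes n}$, $\Omega=\sqrt\rho$ and $Y=cM\sigma^{\otimes n}$.
Let $\bar r$ be the operator that acts on each Schur--Weyl isotypic component
of $\mathcal H^{\otimes n}$ as the largest eigenvalue of $\rho$ there. It
commutes with every permutation invariant operator, and $\rho\le\bar r$. For a
type $\tau$, let $\Pi_\tau$ be the sum of the projectors
$\pi_{\kappa_1}\otimes\dots\otimes\pi_{\kappa_n}$ of that type, and let
$d_\tau=\tr\Pi_\tau$. Define
\[
 P=\{Y<\bar r\},\qquad J=P\Omega,\qquad \Lambda=J^*J,\qquad
 Z_v=\Omega\Bigl(\frac{\Lambda}{v^2+\Lambda^2}\Bigr)^{1/2},
\]
\begin{equation}\label{eq:Psi}
 z_\tau(v)=\frac{M}{d_\tau}\|\Pi_\tau Z_v\|^2,\qquad
 \Psi_n(M)=\frac2{\pi M}\int_0^\infty\sum_\tau d_\tau\log(1+z_\tau(v))\,dv .
\end{equation}
This formula contains no optimization, and the Schur--Weyl blocks in it have
size polynomial in $n$. Finally let
\[
 D_H^\lambda(\rho\|\sigma^{\otimes n})=-\log\min
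 \bigl(\tr D\sigma^{\otimes n}:\ 0\le D\le1,\ \tr D\rho\ge1-\lambda\bigr).
\]

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and fix $\lambda\in(0,1)$.
\begin{itemize}
\item[(i)] The best average success probability of a code of size $M$ is
 $\Psi_n(M)+o(n^{-1/2})$, uniformly in $M$. If $M_n$ is the largest integer
 with $\Psi_n(M_n)\ge1-\lambda$, then
 \[ N(n,\lambda)=(1+o(1))\,M_n . \]
\item[(ii)] If the channel is also nonlattice, then
 \[
  \log N(n,\lambda)=D_H^\lambda(W_0^{\otimes n}\|\sigma^{\otimes n})
  -\log\frac\pi2+\frac12\log(1-\eta)
  +\frac\eta2\bigl(1-\Phi^{-1}(\lambda)^2\bigr)+o(1).
 \]
\end{itemize}
Both formulas for $N(n,\lambda)$ also hold under the average error criterion.
\end{theorem}
\begin{proof}
The first assertion follows from Theorems~\ref{thm:direct}
and~\ref{thm:converse}. The rest is deduced from them in
section~\ref{sec:testing}.
\end{proof}

\section{Cutoff projectors and their edges}\label{sec:cutoff}

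A \emph{cutoff of width $L$} is a projector $P=\{Y<\gamma(\bar r)\}$, where
$\gamma$ is a function with $|\log(\gamma(s)/s)|\le L$. From now on $P$ is any
cutoff of fixed width, and $J,\Lambda,Z_v,z,\Psi$ are built from it as above.
The symbol $\Psi_n$ is kept for width $0$. These definitions make sense for
real $M>0$.

We attach random variables to $\Omega$. Let $E$ be a joint eigenprojector of
$(\bar r,\rho)$, or of $(\bar r,\Lambda)$, and give the pair $(\tau,E)$
probability $\|\Pi_\tau\Omega E\|^2$. The two schemes give the same law to
$(\tau,\bar r)$, and $P$ is a function of this pair. Writing $y,r,\nu$ for the
eigenvalues of $Y,\rho,\Lambda$, put
\[
 t=\log\frac ry,\qquad \bar t=\log\frac{\bar r}y,\qquad
 \tilde t=\log\frac\nu y,\qquad \hat t=\tilde t+\varsigma ,
\]
where $\varsigma$ is independent with density $1/(\pi\cosh s)$. Expressions
containing $\hat t$ count as zero when $\nu=0$; on $P=1$ this has probability
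zero. We have $t,\tilde t\le\bar t$. The pair $(\tau,t+\log cM)$ is a sum of
$n$ independent copies of the single--letter pair $(\kappa,\iota)$, with
$\kappa$ read as a unit vector. For an operator $X$ we write
$F(t)X=\sum F(t)\,\Pi_\tau XE$, and likewise for $\tilde t$.

In integrals over $v$ we put $u=\log(v/y)$ and abbreviate
\[
 \I[F]=\frac2{\pi M}\int_0^\infty\sum_\tau d_\tau F\,dv
 =\frac{2c}\pi\,\E\int_{\mathbb R}Fe^u\,du .
\]
Thus $\Psi=\I[\log(1+z)]$. From the definitions,
\begin{equation}\label{eq:z}
 z=e^{-u}\sqrt n\;\E\Bigl[\frac1{2\cosh(\tilde t-u)}\Bigm|\tau\Bigr],\qquad
 \frac2\pi\int\tr Z_v^*F(\tau,\bar r,u)Z_v\,dv=\E F(\tau,\bar r,\hat t).
\end{equation}
In particular $\I[zF(\tau,u)]=\E F(\tau,\hat t)$.

\begin{lemma}[Shift]\label{lem:shift}
There is $\ell>0$ such that for every set $S$ of positions there is a
contraction $B$ acting on $S$ with $YB=e^\ell BY$ and
$\|(B-1)\Omega\|\le K|S|^{-1/2}$. For every operator $X$ and every interval $I$
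of length at most $A$, with $I^\downarrow=I+(-\infty,0]$,
\begin{equation}\label{eq:shift1}
 \|\{\log Y\in I\}X\|^2\le K(1+A)\,\|\{\log Y\in I^\downarrow\}X\|\,\|(B-1)X\| .
\end{equation}
Hence, if $\sum_sR_sR_s^*\le1$ and the $I_s$ have length at most $A$,
\begin{equation}\label{eq:shift2}
 \sum_s\|\{\log Y\in I_s\}\Omega R_s\|^2\le
 K(1+A)c\Bigl(\sum_s\|\{\log Y\in I_s^\downarrow\}\Omega R_s\|^2\Bigr)^{1/2}.
\end{equation}
The same holds with integrals over $s$.
\end{lemma}
\begin{proof}
By (A3), $\sigma$ has eigenvectors $f,f'$ with eigenvalue ratio $e^\ell>1$ and
$\langle f'|W_0|f\rangle\ne0$. Let $B_1$ be the average over the positions in
$S$ of $|f\rangle\langle f'|/\langle f'|W_0|f\rangle$. Each summand has mean
$1$ in $W_0$. So $(B_1-1)\Omega$ and $(B_1^*-1)\Omega$, and therefore
$(B_1^*B_1-1)\Omega$, have norm at most $K|S|^{-1/2}$. Since $B_1^*B_1$
commutes with $Y$, the contraction $B=2B_1(1+B_1^*B_1)^{-1}$ has both
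properties.

For~\eqref{eq:shift1} we may assume that $I$ is shorter than $\ell$. Let $a_j$
and $\epsilon_j$ be the norms of $X$ and $(B-1)X$ after applying
$\{\log Y\in I-j\ell\}$. Then $a_j\le a_{j+1}+\epsilon_j$, so
$a_j^2-a_{j+1}^2\le2a_j\epsilon_j$. Sum over $j\ge0$ and use Cauchy--Schwarz.
For~\eqref{eq:shift2} take $|S|=n$ and use Cauchy--Schwarz in $s$.
\end{proof}

\begin{lemma}[Tails]\label{lem:tails}
Let $I$ be a unit interval and $A\ge0$. With $K$ independent of $I$ and $L$:
\begin{itemize}
\item[(a)] Each of $t,\bar t,\tilde t,\hat t$ lies in $I$ with probability at
 most $Kc$. Hence $\E z\le Ke^{-u}$.
\item[(b)] $\Pr(\bar t-t>A)\le Ke^{-A/2}$ and
 $\Pr(\bar t\in I,\ \bar t-t>A)\le Kce^{-A/4}$.
\item[(c)] $\Pr(\bar t\in I,\ P=1,\ |\bar t-\hat t|>A)\le Kce^{-A/4}$. For
 fixed $I$ the condition $P=1$ can be dropped at the cost of a term $o(c)$.
\item[(d)] $\I[\{u>A\}\min(z,z^2)]\le Kce^{-A/8}+o(c)$.
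\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is~\eqref{eq:shift2} with the eigenprojectors of $\rho$, $\bar r$ or
$\Lambda$ as the $R_s$. Next we show
\begin{equation}\label{eq:pbw}
 \tr\sqrt{\Lambda\bar r}\le\tr\sqrt{\rho\bar r}\le K .
\end{equation}
The first inequality follows from $\Lambda\le\rho$. Let $\mathcal V$ be an
irreducible $GL_d$--submodule of $\mathcal H^{\otimes n}$, and let
$\mathcal V_0$ be the top eigenspace of $\rho$ in it. In the eigenbasis of
$W_0$, the Lie algebra element $|i\rangle\langle j|$ multiplies eigenvalues of
$\rho$ by $w_i/w_j$. The elements with $w_i\ge w_j$ preserve $\mathcal V_0$. By
the Poincar\'e--Birkhoff--Witt theorem, ordered monomials in the others,
applied to $\mathcal V_0$, span $\mathcal V$. Hence
\[
 \tr_{\mathcal V}\sqrt{\rho\bar r}\le\bar r\dim\mathcal V_0
 \prod_{w_i<w_j}\bigl(1-\sqrt{w_i/w_j}\bigr)^{-1}\le K\tr_{\mathcal V}\rho,
\]
and summing over $\mathcal V$ gives~\eqref{eq:pbw}.

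It follows that $\tr X\{X<\bar re^{-A}\}\le Ke^{-A/2}$ for $X=\rho$ and for
$X=\Lambda$. Apply~\eqref{eq:shift2} with
$R_s=\{\bar r=s\}\{X<\bar re^{-A}\}$. For $X=\rho$ this gives (b). For
$X=\Lambda$, intersect $I_s$ with $(-\infty,\log\gamma(s))$. The sum on the
right is then at most $\sum_s\|JR_s\|^2\le Ke^{-A/2}$. Without this
intersection it grows by at most $\Pr(P=0,\ \bar t\ge\inf I)$, which is $o(1)$
for fixed $I$. Adding the independent variable $\varsigma$ gives (c).

For (d), discard the types in which some label has less than half its expected
frequency. By~\eqref{eq:z} they contribute at most their probability, which is
exponentially small. For the other types write $z\le z_1+z_2+z_3$. Here $z_1$
is the contribution to~\eqref{eq:z} of $\bar t\notin[0,2u]$, and
\[
 z_2=e^{-u}\sqrt n\Pr(0\le\bar t\le2u,\ \bar t-t>u\mid\tau),\qquad
 z_3=e^{-u}\sqrt n\Pr(|t|\le2u\mid\tau).
\]
By (a) and (c), and since $P=1$ when $\bar t>L$,
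\[
 \I[\{u>A\}z_1]\le\Pr(\bar t<0,\ \bar t+\varsigma>A)
 +\Pr(\bar t>2A,\ \bar t-\hat t>\bar t/2)\le Kce^{-A/4}+o(c).
\]
By (b), $\E z_2\le K(1+u)e^{-5u/4}$. Given $\tau$, the variable $t$ is a sum of
independent bounded terms, of which linearly many have variance at least
$\alpha$. So $z_3\le K(1+u)e^{-u}$ by Berry--Esseen. Now use
$\min(z,z^2)\le K(z_1+z_2+z_3^2)$.
\end{proof}

The event $|\bar t|\le A$ has probability $O(c)$. The next lemma says that no
part of the state of comparable weight is concentrated on it. This is false for
commuting states.

\begin{lemma}[Thin edge]\label{lem:thin}\leavevmode
\begin{itemize}
\item[(a)] If $\chi(\tau,\bar r)$ is real and $|\chi|\le\{|\bar t|\le A\}$,
 then $\|\bar r^{-1/2}\Omega\chi\Omega\|^2=O(c^{3/2})$.
\item[(b)] If $0\le D\le1$ and $\tr DY=O(c)$, then
 $\|\sqrt D(1-P)\Omega\|^2=o(c)$.
\item[(c)] If $\chi(\tau,\bar r,u)$ is real and bounded in modulus by a
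 constant times $Pe^{-u_+}+(1-P)e^{-u_-}$, then
 $\E|\chi(\tau,\bar r,\hat t)|=O(c)$ and
 \[
  \int\tr\bigl[(1+|\log(\bar r/v)|)\,\psi(Z_v^*\chi Z_v)\bigr]dv=o(c).
 \]
\end{itemize}
\end{lemma}
\begin{proof}
(a) If $-X\le X'\le X$ then $\|X'\|\le\|X\|$, so we may take
$\chi=\{|\bar t|\le A\}$. Put $X=\Omega\chi\Omega/\bar r\le1$.
By~\eqref{eq:shift2},
$\tr\bar rX^2=\|\chi\Omega\sqrt X\|^2\le K_Ac\|\Omega\sqrt X\|$, and
$\|\Omega\sqrt X\|^2\le\tr\bar rX=\E\chi=O(c)$.

(b) The part of $(1-P)\Omega$ with $\bar t<-A$ contributes at most
$e^{-A}\tr DY$, because $\rho\le\bar r$. For $Q=(1-P)\{\bar t\ge-A\}$,
part (a) gives
\[
 \tr DQ\rho Q\le\|\bar r^{1/2}QD\|\,\|\bar r^{-1/2}\Omega Q\Omega\|
 \le(e^L\tr DY)^{1/2}\,O(c^{3/4})=o(c).
\]
Let $A\to\infty$.

(c) On $P=1$ we have $\bar t\ge-L$, so
$|\bar t|+|\hat t|\le K(1+\hat t_++|\bar t-\hat t|)$. On $P=0$ we have
$\bar t\le L$ and $\hat t\le\bar t+\varsigma$, so
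$|\bar t|+|\hat t|\le K(1+\hat t_-+|\varsigma|)$. For small $\alpha$,
Lemma~\ref{lem:tails}(a),(c) therefore gives
\[
 \E|\chi|e^{\alpha(|\bar t|+|\hat t|)}\le
 O(1)\,\E e^{-\alpha|\bar t|}
 \bigl(Pe^{|\bar t-\hat t|/8}+e^{|\varsigma|/2}\bigr)=O(c).
\]
Note that $\log(\bar r/v)=\bar t-u$. Split $\chi$ according to whether
$|\bar t|+|u|>A$. Bounding $\psi$ by the trace norm, the outer part contributes
$e^{-\alpha A/2}O(c)$, uniformly in $A$. For the inner part bound $\psi$ by the
square and use $\Lambda/(v^2+\Lambda^2)\le1/(2v)$. By (a) this part contributes
$O(c^{3/2})$ for fixed $A$. Let $A\to\infty$.
\end{proof}

\section{On good tests and good decoders}\label{sec:good}

We begin with tests for a single codeword.

\begin{lemma}[Good tests]\label{lem:test}
We have $\|J-\{t>0\}\Omega\|^2=O(c)$. For $0\le D\le1$,
\[
 \tr D(\rho-Y)\le\tr\Lambda+O(c)
 -\alpha\bigl(\|D\Omega-J\|^2+\|\sqrt{1-D}\,J\|^2\bigr).
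\]
\end{lemma}
\begin{proof}
Let $f=(1+e^{-t})^{-1}$. By Lemma~\ref{lem:tails}(a),(b), the variables $P$,
$\{t>0\}$ and $f$ differ by $O(c)$ in mean absolute value. This gives the first
claim. With $X=D\Omega$ we have
$\tr D\rho=2\langle X,\Omega\rangle-\|X\|^2-\tr(D-D^2)\rho$ and
$\tr DY\ge\tr D^2Y=\|e^{-t/2}X\|^2$. Completing the square,
\[ \tr D(\rho-Y)\le\E f-\|X-f\Omega\|^2-\tr(D-D^2)\rho . \]
Finally $\|\sqrt{1-D}J\|\le\|X-J\|+(\tr(D-D^2)\rho)^{1/2}$.
\end{proof}

For $\beta>0$ put $\phi_\beta(u)=(1+\beta^2e^{-2u})^{-1}$. An elementary
integral gives
\[
 h(\beta):=\I[z\phi_\beta]=\E\phi_\beta(\hat t)=\E(1+\beta e^{-\tilde t})^{-1}.
\]
By Lemma~\ref{lem:thin}(c) with $\chi=\phi_\beta-P$, we have
$h(\beta)=\tr\Lambda+O(c)$.

\begin{lemma}[Optimal test]\label{lem:np}
For fixed $\beta$, $\tr(\rho-\beta Y)_+=h(\beta)+o(c)$.
\end{lemma}
\begin{proof}
Apply~\eqref{eq:srm} to the operators $\rho,\beta Y$ with weights
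$\Lambda,\beta Y$. With $X_v=Z_v^*(\phi_\beta-P)Z_v$, \eqref{eq:int} gives
\[
 \tr(\rho-\beta Y)_+\ge2\tr\sqrt{\Omega\Lambda\Omega+\beta^2Y^2}
 -2\beta\tr Y-\tr\Lambda=\tr\Lambda+\frac2\pi\int\tr\log(1+X_v)\,dv .
\]
Since $1+X_v\ge v^2/(v^2+\bar r^2)$, we have
$\log(1+X_v)\ge X_v-K(1+|\log(\bar r/v)|)\psi(X_v)$. By~\eqref{eq:z} and
Lemma~\ref{lem:thin}(c), the right side above is at least $h(\beta)-o(c)$.

Now let $D=\{\rho>\beta Y\}$. Lemma~\ref{lem:test}, applied with $\beta Y/2$ in
place of $Y$, gives $\tr D(\rho-\beta Y/2)\le\tr\Lambda+O(c)$. Together with
the lower bound just proved, this shows $\tr DY=O(c)$. Put $X=DJ$. By
Lemma~\ref{lem:thin}(b),
$\tr D\rho=2\operatorname{Re}\langle X,\Omega\rangle-\|X\|^2+o(c)$. As
$J\Lambda^{-1/2}$ is a partial isometry, $\tr DY\ge\|e^{-\tilde t/2}X\|^2$.
Completing the square gives $\tr D(\rho-\beta Y)\le h(\beta)+o(c)$.
\end{proof}

We shall use the identity
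\begin{equation}\label{eq:local}
 \Psi-h(\beta)=\I[\log(1+z)-z\phi_\beta].
\end{equation}
The range $|u|>A$ contributes at most $K_\beta ce^{-A/8}+o(c)$ to it in
modulus. For $u>A$ this follows from Lemma~\ref{lem:tails}(a),(d). For $u<-A$
it follows from Lemma~\ref{lem:tails}(a) and Jensen's inequality. Hence
\begin{equation}\label{eq:rough}
 \Psi_n(M)=\Pr(t>0)+O(c).
\end{equation}

\begin{lemma}[Change of cutoff]\label{lem:change}
Define $z'$ and $\tilde t'$ from an operator $\Lambda'\ge0$ in place of
$\Lambda$. Suppose that $\|\Lambda-\Lambda'\|_1$ and, for every fixed $A'$,
$\|\{\tilde t'>-A'\}(1-P)\Omega\|^2$ are at most $\epsilon+o(1)$. Then
\[ \E\int_{|u|\le A}|z-z'|\,du\le K_A\epsilon^{1/4}+o(1). \]
Moreover $\Psi=\Psi_n(M)+o(c)$ for every cutoff of bounded width.
\end{lemma}
\begin{proof}
Put $\varphi_s(\nu)=(2\cosh(\log\nu-s))^{-1/2}$,
$R_s=\varphi_s(\Lambda)-\varphi_s(\Lambda')$ and $I_s=[s-A,s+A]$.
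Lemma~\ref{lem:tails}(a) holds for $\tilde t'$ with the same proof. By
Cauchy--Schwarz and~\eqref{eq:shift2}, the left side is at most
\[
 K_A\Bigl(\sqrt n\int\|\{\log Y\in I_s\}\Omega R_s\|^2ds\Bigr)^{1/2}
 \le K_A\Bigl(\int\|\{\log Y\le s+A\}\Omega R_s\|^2ds\Bigr)^{1/4}.
\]
Split $\Omega=J+(1-P)\Omega$. For scalars,
\[
 \nu\int|\varphi_s(\nu)-\varphi_s(\nu')|^2ds
 \le K\nu\min(1,\log^2(\nu/\nu'))\le K(\sqrt\nu-\sqrt{\nu'})^2 .
\]
So $\int\|JR_s\|^2ds\le K\|\sqrt\Lambda-\sqrt{\Lambda'}\|^2\le K\epsilon+o(1)$.
For $(1-P)\Omega$ treat the two terms of $R_s$ separately. The term with
$\Lambda'$ gives at most
$\frac\pi2\|\{\tilde t'>-A'\}(1-P)\Omega\|^2+e^{A-A'}$. The same bound for
$\Lambda$ is $o(1)+e^{A-A'}$, because $\tilde t\le\bar t\le L$ on $P=0$. Let
$A'\to\infty$.

Two cutoffs satisfy the hypothesis with $\epsilon=0$. By Lemma~\ref{lem:np}
they have the same $h(1)$ up to $o(c)$. Now use~\eqref{eq:local}, whose
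integrand is Lipschitz in $z$.
\end{proof}

We turn to codes. A subscript $m$ on a single--codeword operator means
conjugation by a product of operators $U_g$ that carries $\rho$ to $\rho_m$.
This conjugation fixes $Y$ and every $\Pi_\tau$. Let
$\mathcal K=\bigoplus_{m=1}^M\mathcal H^{\otimes n}$.

Fix $L\ge1$; in the rest of this section constants may depend on $L$. For
$\theta\in[0,1)$ and $b\in\mathbb Z$ put $r_b=e^{(b+\theta)L}$. The \emph{grid
cutoff} has $\gamma(s)=r_b$ on the cell $[r_b,r_{b+1})$. Put
\[
 E^b=\{r_b\le\bar r<r_{b+1}\},\qquad \Pi_b=\{r_b\le Y<r_{b+1}\},\qquad
 \Pi_{<b}=\{Y<r_b\}.
\]
Note that $\sum_br_b\tr\Pi_b\le\tr Y=Mc$. Define row operators
$\mathcal K\to\mathcal H^{\otimes n}$ by
\[
 \mathbf V_b=(\Omega_mE_m^b)_m,\qquad \mathbf J_b=\Pi_{<b}\mathbf V_b,\qquad
 \mathbf T_b=\Pi_b\mathbf V_b .
\]
The entries of $\mathbf J_b$ are $J_{b,m}=J_mE_m^b$.

Call a code \emph{good} if $\sum_mD_m=1$ and its average success probability is
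at least $\tr\Lambda$. Since $\sum_m\tr D_mY=Mc$, Lemma~\ref{lem:test} shows
that a good code satisfies
\begin{equation}\label{eq:good}
 \sum_m\bigl(\|D_m\Omega_m-J_m\|^2+\|\sqrt{1-D_m}J_m\|^2\bigr)\le KMc .
\end{equation}
Multiply $\mathbf J_b$ on the left by the isometric column $(\sqrt{D_m})_m$.
The block diagonal part of the product has operator norm at most
$\sqrt{r_{b+1}}$. The squared Hilbert--Schmidt norms of the off--diagonal parts
sum over $b$ to at most $KMc$, by~\eqref{eq:good}. Hence
\begin{equation}\label{eq:bessel}
 \sum_b\|\mathbf J_bX_b\|^2\le KMc\qquad\text{whenever }
 \|X_b\|_\infty\le1\text{ and }\|X_b\|^2\le\tr\Pi_b .
\end{equation}

An \emph{edge family} consists of operators $\xi_b=F_b\mathbf T_b^*\Xi_b$ from
$\mathcal H^{\otimes n}$ to $\mathcal K$ such that, for a constant $K_0$:
\begin{itemize}
\item $F_b$ is block diagonal in $m$, $\|F_b\|_\infty\le K_0$,
 $\|\Xi_b\|_\infty\le1$ and $\|\xi_b\|_\infty^2\le K_0r_b$;
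\item the component $\xi_{b,m}$ has its range in the \emph{window}
 $\mathsf R_{b,m}=\{|\log(\rho_m/r_b)|\le K_0\}$.
\end{itemize}
The operator $\Theta_b=\xi_b\xi_b^*$ has rank at most $\tr\Pi_b$. So
$\sum_b\tr\Theta_b$ and $\sum_br_b^{-1}\|\Theta_b\|^2$ are at most $KMc$. The
next three lemmas concern an edge family of a good code. We write
$\operatorname{dist}$ for the Hamming distance between codewords.

\begin{lemma}[Close codewords]\label{lem:near}
For small fixed $\delta>0$ and large $n$,
\[
 \sum_{\operatorname{dist}(m,m')\le\delta n}\ \sum_b
 r_b^{-1}\|(\Theta_b)_{m'm}\|^2\le K\delta^{1/3}Mc .
\]
In particular the terms with $m=m'$ sum to $o(Mc)$.
\end{lemma}
\begin{proof}
Fix a set $S$ of $\lfloor1/(2\delta)\rfloor$ positions. For $a\in\mathcal X^S$
let $Q_a$ project onto the summands of $\mathcal K$ whose codewords equal $a$
on $S$. Put $\Theta_b^S=\sum_aQ_a\Theta_bQ_a$ and
$X_b=(F_b^*\Theta_b^SF_b/r_b)^{1/2}$. Then $X_b$ commutes with the $Q_a$ and
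satisfies the conditions of~\eqref{eq:bessel} up to a constant factor. From
$\Theta_b\le F_b\mathbf T_b^*\mathbf T_bF_b^*$ we get
\[
 r_b^{-1}\|\Theta_b^S\|^2=r_b^{-1}\tr\Theta_b\Theta_b^S
 \le\sum_a\|\Pi_b\mathbf V_bQ_aX_b\|^2 .
\]
Take the shift on $S$ from Lemma~\ref{lem:shift}. Replace it by a fixed power
so that $\ell\ge L$, and conjugate it to a shift $B_a$ for the word $a$. Then
$\Pi_bB_a^j=B_a^j\Pi_{b,j}$, where the projectors $\Pi_{b,j}\le\Pi_{<b}$,
$j\ge1$, are mutually orthogonal. Thus
\[
 \|\Pi_b\mathbf V_bQ_aX_b\|\le\|\Pi_{b,j}\mathbf V_bQ_aX_b\|
 +K\|\Pi_b(B_a^j-1)\mathbf V_bQ_a\| .
\]
For a codeword equal to $a$ on $S$, the operator $(B_a^j-1)\Omega_m$ is a
tensor product. Its factor on $S$ has squared norm at most $Kj^2/|S|$, and its
other factor is unchanged. Apply~\eqref{eq:shift1} to $(B_a^j-1)\Omega_mE_m^b$
with a shift on the complement of $S$. This shows that the squares of the last
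terms sum over $a$ and $b$ to at most $KMcj^2/|S|$.

Now square, sum, and average over $1\le j\le|S|^{1/3}$.
By~\eqref{eq:bessel}, $\sum_br_b^{-1}\|\Theta_b^S\|^2\le K|S|^{-1/3}Mc$.
Finally, two codewords at distance at most $\delta n$ agree on a random $S$
with probability at least $1/2$.
\end{proof}

Let $U$ be the following random unitary. Choose a uniform set $S$ of $k$
positions, and apply independent Haar unitaries at these positions. Let
$\T(X)=\E\,U^*XU$, and let $\T_S$ be the same average for fixed $S$. On
$\mathcal K$ these act entrywise. Put $R_m^j=\{j\le\log\rho_m<j+1\}$ and
$R^j=\bigoplus_mR_m^j$. For an operator $X$ on $\mathcal K$ put
$X^{(i)}=\sum_jR^{j+i}XR^j$.

Call a product eigenvector of $\rho_m$ \emph{typical} if its empirical
frequencies are within $n^{-1/4}$ of their means. The other eigenvectors have
total weight at most $Ke^{-\alpha\sqrt n}$. The operator $\T(\rho_m)$ is
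diagonal in this basis, and its ratio to $\rho_m$ is
$\E\prod_{p\in S}(dw_p)^{-1}$, where $w_p$ is the eigenvalue at position $p$.
This ratio is at most $K_k$. For large $n$ it is at most $2$ on typical
vectors, since $(dw)^{-1}$ has mean $1$.

\begin{lemma}[Noise]\label{lem:noise}
Suppose every block column of every $X^{(i)}$ is a contraction, and
$\sum_{m,m'}\|X^{(i)}_{m'm}\Omega_m\|^2\le K(1+|i|)Mc$. Then for fixed $k$ and
large $n$,
\[ \Bigl|\sum_b\tr\Theta_b\T(X)\Bigr|\le Kk^{-1/12}Mc . \]
\end{lemma}
\begin{proof}
Put $\omega_{m'm}=\sum_b(\Theta_b)_{m'm}\Omega_m^{-1}$. We must bound
$\E\sum_{m,m'}\langle\omega_{m'm},\T_S(X_{m'm})\Omega_m\rangle$. The windows
have bounded overlap, so
$\|\omega_{m'm}\|^2\le K\sum_br_b^{-1}\|(\Theta_b)_{m'm}\|^2$.

Fix $m,m'$ and regard operators as vectors in the tensor product of the
one--letter Hilbert--Schmidt spaces. Let $\Delta$ be the positive operator
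$X\mapsto\rho_{m'}X\rho_m^{-1}$ on this space, and write
$\log\Delta=\sum_p\mathsf h_p$. The vector $\omega=\omega_{m'm}$ lies in the
spectral subspace $|\log\Delta|\le2K_0$. Let $x,x'$ be the letters of $m,m'$ at
position $p$, and let $\mathsf n_p$ project orthogonally to $\sqrt{W_x}$.

If $x\ne x'$, the mean of $\mathsf h_p$ in $\sqrt{W_x}$ is
$-D(W_x\|W_{x'})<0$. So $\mathsf h_p-K_1\mathsf n_p\le-2\alpha$ for a large
constant $K_1$, and
$\|e^{-sK_1\mathsf n_p}e^{s\mathsf h_p}\|_\infty\le e^{-\alpha s}$ for small
$s>0$. If $x=x'$, then $\mathsf h_p$ annihilates $\sqrt{W_x}$ and this norm is
at most $1$.

Let $\mathsf P_S=\prod_{p\in S}(1-\mathsf n_p)$. Its mean is at most
$\exp(-\frac kn\sum_p\mathsf n_p)$. Take $s=k/(2K_1n)$ and put
$\mu=k\operatorname{dist}(m,m')/n$. Then
\[
 \E\|\mathsf P_S\omega\|^2\le e^{-\alpha\mu}\|\Delta^{-s}\omega\|^2
 \le2e^{-\alpha\mu}\|\omega\|^2 .
\]
Let $l$ be the number of positions in $S$ at which the two codewords differ.
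Since $\E(1+l)^8\le K(1+\mu)^8$, Cauchy--Schwarz gives
$\E(1+l)^4\|\mathsf P_S\omega\|^2\le Ke^{-\alpha\mu}\|\omega\|^2$, with a
smaller $\alpha$. Use Lemma~\ref{lem:near} with $\delta=k^{-1/2}$ for the close
pairs, and $\mu\ge\sqrt k$ for the others. This gives
\begin{equation}\label{eq:omega}
 \sum_{m,m'}\E(1+l)^4\|\mathsf P_S\omega_{m'm}\|^2\le Kk^{-1/6}Mc .
\end{equation}

The vector $\T_S(X^{(i)}_{m'm})\Omega_m$ lies in the range of $\mathsf P_S$. At
a position where the codewords agree, the Haar average commutes with
$\mathsf h_p$. So $\T_S$ changes $\log\Delta$ by at most $Kl$, and the vector
is orthogonal to $\omega$ unless $|i|\le K(1+l)$. By the Schwarz inequality for
$\T_S$, its mean squared norm is at most $\tr|X^{(i)}_{m'm}|^2\T(\rho_m)$.
These bounds sum over $m,m'$ to at most $K(1+|i|)Mc$, by the hypotheses and the
estimate on $\T(\rho_m)$ above. Now apply Cauchy--Schwarz over $(S,m,m',i)$
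with weights $(1+|i|)^{\pm3}$, and use~\eqref{eq:omega}.
\end{proof}

The next lemma is the main step of the converse.

\begin{lemma}[No destructive interference]\label{lem:rigid}
Put $\Sigma_b=\sum_m\xi_{b,m}$ and
$\mathcal Q=\sum_{b,m}\|\Pi_{<b}\xi_{b,m}\|^2$. Then
\[ \sum_b\|\Pi_{<b}\Sigma_b\|^2\ge\mathcal Q-o(Mc). \]
\end{lemma}
\begin{proof}
The column $\mathbf D=(D_m)_m$ satisfies
$\mathbf D\mathbf D^*\le\bigoplus_mD_m\le1$. Let $\Pi(j)=\{\log Y<j\}$ and
define
\[
 \mathbf D'=\sum_jR^j\mathbf D\,\Pi(j),\qquad \mathbf D''=\mathbf D-\mathbf D',
 \qquad \Upsilon_b=U^*\mathbf D'^*U\xi_b .
\]
We use $\|\Pi_{<b}\Sigma_b\|^2\ge
2\operatorname{Re}\langle\Upsilon_b,\Pi_{<b}\Sigma_b\rangle-\|\Upsilon_b\|^2$
and average over $U$. Note that $U$ changes $\log Y$ and $\log\rho_m$ by at
most $Kk$. Call a term \emph{negligible} if, divided by $Mc$, it tends to zero
as first $n\to\infty$ and then $k\to\infty$.

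\emph{Step 1: diagonal terms.} We claim that
\[
 \sum_{b,m}\langle\xi_{b,m},\T(D_m)\xi_{b,m}\rangle=\mathcal Q+o(Mc),
\]
and that the same holds with $D_m'$. Let $\mathsf R^+_{b,m}$ be the window
widened by $Kk$. By Cauchy--Schwarz and the last assertion of
Lemma~\ref{lem:near}, it suffices that
\[
 \sum_{b,m}r_b\|(D_m-U\Pi_{<b}U^*)\mathsf R^+_{b,m}\|^2\le K_kMc,\qquad
 \sum_{b,m}r_b\|\mathsf R^+_{b,m}D_m''\|^2\le K_kMc .
\]
On the widened window $r_b\le K_k\rho_m$. The difference
$U\Pi_{<b}U^*-\Pi_{<b}$ vanishes where $|\log(Y/r_b)|>Kk$. On the widened
window, $\Pi_{<b}\Omega_m$ agrees with $\{t>0\}\Omega_m$ where $|t|>Kk$. So the
first bound follows from~\eqref{eq:good}, Lemma~\ref{lem:test} and
Lemma~\ref{lem:tails}(a). The second follows from
$\|R^j\mathbf D''\|^2\le\tr(1-\Pi(j))$ and $\sum_je^j\tr(1-\Pi(j))\le K\tr Y$.

\emph{Step 2: off--diagonal terms.} Lemma~\ref{lem:noise} applies to the
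operator with entries $X_{m'm}=D'_{m'}\{m'\ne m\}$. The column condition holds
because $\sum_{m'}D_{m'}^2\le1$. Also
\[
 \sum_{m'}\|X^{(i)}_{m'm}\Omega_m\|^2\le
 \Bigl\|\sqrt{1-D_m}\sum_j\Pi(j+i)\Omega_mR_m^j\Bigr\|^2 .
\]
The inner sum agrees with $\{t>0\}\Omega_m$ where $|t|>|i|+1$. So its squared
distance from $J_m$ is at most $K(1+|i|)c$, and~\eqref{eq:good} applies.

Lemma~\ref{lem:noise} also applies to $X=\mathbf D''\mathbf D''^*$, since
$R^{j+i}XR^j$ is a contraction of rank at most $\tr(1-\Pi(j))$. Together with
Step 1 and the triangle inequality, we obtain up to negligible terms
\[
 \E\sum_b\langle\Upsilon_b,\Sigma_b\rangle=\mathcal Q,\qquad
 \E\sum_b\|\Upsilon_b\|^2\le\mathcal Q .
\]

\emph{Step 3: inserting $\Pi_{<b}$.} It remains to show that
$\E\sum_b\langle(1-\Pi_{<b})\Upsilon_b,\Sigma_b\rangle$ is negligible. The
function $f(X)=\tr(X-1/d)\log X$ is strictly convex and unitarily invariant.
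So there is $\mu_0$ with $f(\sigma)<\mu_0<f(W_0)$. Now
\[ \Upsilon_b=\sum_jU^*\Pi(j)\mathbf D^*R^jU\xi_b , \]
and only the terms with $|j-\log r_b|\le Kk$ are nonzero.

Suppose $j\le\log r_b-\mu_0k$. After applying $1-\Pi_{<b}$, the term has
squared norm at most $Kr_b\|\Pi(\log r_b-\mu_0k)U(1-\Pi_{<b})\|^2$. The mean of
this, summed over $b$, is at most $K\tr Y$ times the following probability:
draw a product eigenvector from $\sigma^{\otimes n}$, resample $k$ positions
uniformly, and ask that $\log Y$ drop by more than $\mu_0k$. The mean drop is
$kf(\sigma)$, so this probability is at most $e^{-\alpha k}$.

Suppose $j>\log r_b-\mu_0k$. The term has norm at most $\|R^jU\xi_b\|$. For a
typical eigenvector of $\rho_m$, resampling lowers $\log\rho_m$ by
$k(f(W_0)+o(1))$ on average. By Hoeffding's inequality, $\T(R_m^j)$ is
therefore at most $Ke^{-\alpha k}$ on the typical part of the window. The
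atypical part contributes $o(Mc)$ in total, since
$(\Theta_b)_{mm}\le K\rho_m\mathsf R_{b,m}$.

Hence $\E\sum_b\|(1-\Pi_{<b})\Upsilon_b\|^2\le Kk^2e^{-\alpha k}Mc+o(Mc)$. The
range of $\Upsilon_b$ lies in $\{Y<r_be^{Kk}\}$, and
\[
 \sum_b\|\{r_b\le Y<r_be^{Kk}\}\Sigma_b\|^2
 \le K\sum_{b,m}r_b\|\{r_b\le Y<r_be^{Kk}\}\mathsf R_{b,m}\|^2
 \le KM\Pr(|t|\le Kk)\le KkMc .
\]
Cauchy--Schwarz completes the proof.
\end{proof}

\section{Code bounds}\label{sec:bounds}

\begin{theorem}[Code construction]\label{thm:direct}
Assume (A1)--(A3). Draw $M$ independent uniform elements of $G^n$ and apply
them to $0^n$. Decode with the measurement of~\eqref{eq:srm}, using the weights
$\Lambda_m$ of the cutoff of width $0$. Then
\[ \E\,\frac1M\sum_m\bigl(\Psi_n(M)-\tr\rho_mD_m\bigr)_+=o(c). \]
\end{theorem}
\begin{proof}
Let $\mathbf Z=(Z_{v,m})_m$ be the row operator and
$\mathsf a=\bigoplus_mv^2/(v^2+\Lambda_m^2)$. By~\eqref{eq:int}
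and~\eqref{eq:srm},
\begin{equation}\label{eq:direct}
 \tr\rho_mD_m\ge\frac4\pi\int\tr\bigl[1-\sqrt{\mathsf a}\,
 (\mathsf a+\mathbf Z^*\mathbf Z)^{-1}\sqrt{\mathsf a}\bigr]_{mm}dv-\tr\Lambda .
\end{equation}
We approximate the bracket in trace norm. This controls the sum over $m$ of the
absolute errors.

Fix $A\ge1$ and define the projectors $\Pi^+=\{u>A\}$ and $\Pi^0=\{|u|\le A\}$.
Put
\[
 X=\mathsf a+\mathbf Z^*\Pi^+\mathbf Z-1,\qquad H=\mathbf Z^*\Pi^0\mathbf Z,
 \qquad H'=H(1+H)^{-1}.
\]
By Lemma~\ref{lem:tails}(a), $\int\tr H\,dv\le KAMc$. By (A1) and permutation
invariance, $M\,\E Z_{v,m}Z_{v,m}^*=\sum_\tau z_\tau\Pi_\tau$.

The diagonal blocks of $X$ are conjugates of $Z_v^*(\Pi^+-P)Z_v$, to which
Lemma~\ref{lem:thin}(c) applies. Split the off--diagonal part according to the
types in $\Pi^+$. By independence, the part from types with $z_\tau\le1$ has
mean squared norm at most $\sum d_\tau z_\tau^2$. The part from the other types
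has trace norm at most $2\sum d_\tau z_\tau$. So Lemma~\ref{lem:tails}(d) gives
\[ \E\int\tr\psi(X)\,dv\le Ke^{-A/8}Mc+o(Mc). \]

We claim that the bracket in~\eqref{eq:direct} equals
$1-\mathsf a+\sqrt{\mathsf a}(X+H')\sqrt{\mathsf a}$, up to an error of trace
norm at most
\begin{equation}\label{eq:err}
 K\tr\{u<-A\}+K\tr\psi(X)+2(\tr H\cdot\tr\psi(X))^{1/2}.
\end{equation}
Let $X'=X\{|X|\le1/2\}$. The rank and the trace norm of $X-X'$ are at most
$K\tr\psi(X)$. Replace $\mathsf a+\mathbf Z^*\mathbf Z$ by $1+X'+H$. This
changes the bracket by an operator of norm at most $2$ and of rank at most
$\tr\{u<-A\}+\operatorname{rank}(X-X')$. Next,
\[
 (1+X'+H)^{-1}=(1-H')-(1-H')X'(1-H')
\]
up to trace norm $2\|X'\|^2$. Removing the factors $1-H'$ around $X'$ costs at
most $2\|H'\|\|X'\|$. This proves the claim. The mean integral
of~\eqref{eq:err} is at most $K\sqrt Ae^{-A/16}Mc+o(Mc)$.

With $\hat H=\Pi^0\mathbf Z\mathbf Z^*\Pi^0$, the $m$th diagonal block of the
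approximation has trace
\[
 \tr(1-\mathsf a_m)^2+
 \tr\bigl[(\Pi^++\Pi^0(1+\hat H)^{-1}\Pi^0)\,Z_{v,m}\mathsf a_mZ_{v,m}^*\bigr].
\]
We replace $\hat H$ by its mean $\bar H=\Pi^0\sum_\tau z_\tau\Pi_\tau$. Put
$R=(1+\hat H)^{-1}-(1+\bar H)^{-1}$. The absolute errors sum over $m$ to at
most
\[
 \tr|R|\hat H\le\|\hat H-\bar H\|_1+\|R\bar H\|_1\le2\|\hat H-\bar H\|_1 .
\]
Split each of the independent summands of $\hat H$ at the eigenvalue
$\epsilon\le1$. Using the trace above $\epsilon$ and the variance below it,
\[
 \E\|\hat H-\bar H\|_1\le\frac{2M}\epsilon\tr\psi(Z_v^*\Pi^0Z_v)
 +(\epsilon\tr\Pi^0\tr H)^{1/2}.
\]
By Lemma~\ref{lem:thin}(c) this integrates to at most
$o(Mc)+K_A\sqrt\epsilon Mc$. As $\epsilon$ is arbitrary, the replacement costs
$o(Mc)$.

What remains is deterministic. We have
$\frac4\pi\int\tr(1-\mathsf a_m)^2dv=\tr\Lambda$. With
$\dot z=-v\,\partial z/\partial v\in[0,2z]$, we also have
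$2M\tr\Pi_\tau Z_{v,m}\mathsf a_mZ_{v,m}^*=d_\tau\dot z_\tau$. Up to the errors
above, the right side of~\eqref{eq:direct} is therefore at least
\[
 \I\Bigl[\{u\ge-A\}\frac{\dot z}{1+z}\Bigr]\ge
 \I\Bigl[\frac{\dot z}{1+z}\Bigr]-Kce^{-A}=\Psi_n(M)-Kce^{-A}.
\]
The last step is integration by parts. Let $A\to\infty$.
\end{proof}

\begin{remark}\label{rem:max}
By Markov's inequality, we can discard a fraction $o(1)$ of the codewords so
that every remaining one is decoded with probability at least
$\Psi_n(M)-o(c)$. The usual expurgation of half the code would be too costly
here.
\end{remark}

\begin{theorem}[Converse]\label{thm:converse}
Assume (A1)--(A3). Every code of size $M$ has average success probability
$p\le\Psi_n(M)+o(c)$.
\end{theorem}
\begin{proof}
Fix $L$. For a uniform offset $\theta$, the numbers $y$ and $\bar r$ lie in
different cells with probability at most $|\bar t|/L$. By
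Lemma~\ref{lem:tails}(a) we can choose $\theta$ so that
\begin{equation}\label{eq:offset}
 \E\,e^{-|\bar t|/2}\{y,\bar r\text{ in different cells}\}\le Kc/L .
\end{equation}
In bounds that display $L$, the constant $K$ does not depend on $L$. We use the
grid cutoff. Split $z=z^{\rm low}+z^{\rm own}+z^{\rm high}$ and
$\Omega=J+\Omega^{\rm own}+\Omega^{\rm high}$, according to whether the cell of
$y$ is lower than, equal to, or higher than the cell of $\bar r$. We first show
\begin{equation}\label{eq:conv}
 p\le\tr\Lambda+\I[\log(1+z^{\rm own})]+Kc/\sqrt L+o(c).
\end{equation}
We may assume $\sum_mD_m=1$ and $p\ge\tr\Lambda$, so the code is good.

For any test $D$,
\[
 \tr D\rho=2\operatorname{Re}\tr J^*D\Omega-\tr J^*DJ+\|\sqrt D(1-P)\Omega\|^2 .
\]
This is linear in $D$. Apply it to the average of the $D_m$, each conjugated
back to the word $0^n$. For this test $\tr D\rho=p$ and $\tr DY=c$. The last
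term is $o(c)$ by Lemma~\ref{lem:thin}(b). Since $J\bar r^{-1/2}$ is a
contraction, \eqref{eq:offset} gives
\[
 |\tr J^*D\Omega^{\rm high}|\le\|\bar r^{-1/2}J^*D\sqrt Y\|\,
 \|e^{\bar t/2}\Omega^{\rm high}\|\le Kc/\sqrt L .
\]
The remaining terms split over $b$. Put
\[
 \Lambda_b=\bigoplus_mJ_{b,m}^*J_{b,m},\qquad
 \mathsf N_b=\bigoplus_mJ_{b,m}^*D_mJ_{b,m}\le\Lambda_b .
\]
The column $(J_{b,m}^*D_m)_m$ equals $\sqrt{\mathsf N_b}$ times a contraction.
The ranges of $\mathbf J_b$ and $\mathbf T_b$ are orthogonal. Hence
\begin{equation}\label{eq:fid}
 Mp\le\sum_b\Bigl(2\tr\bigl[\sqrt{\mathsf N_b}
 (\mathbf J_b^*\mathbf J_b+\mathbf T_b^*\mathbf T_b)\sqrt{\mathsf N_b}\bigr]^{1/2}
 -\tr\mathsf N_b\Bigr)+\frac{KMc}{\sqrt L}+o(Mc).
\end{equation}

Write the square root as the first integral in~\eqref{eq:int}, and drop the
index $b$ for a moment. The integrand is concave in $\mathbf J^*\mathbf J$. We
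bound it by its tangent at the block diagonal part $\Lambda_b$. Put
\[
 \Gamma=\sqrt{\mathsf N}\bigl(v^2+\sqrt{\mathsf N}\Lambda_b\sqrt{\mathsf N}
 \bigr)^{-1}\sqrt{\mathsf N},\qquad
 X=\Gamma\mathbf T^*(1+\mathbf T\Gamma\mathbf T^*)^{-1/2}.
\]
The operator $\Gamma$ is block diagonal. It is increasing in $\mathsf N$, since
it equals $(v^2\mathsf N^{-1}+\Lambda_b)^{-1}$ for invertible $\mathsf N$. So
\[ XX^*\le\Gamma\le\Lambda_b/(v^2+\Lambda_b^2). \]
The gradient of the integrand at $\Lambda_b$ is $\Gamma-XX^*$, and
$\tr\Gamma(\mathbf J^*\mathbf J-\Lambda_b)=0$. The integrand is therefore at
most
\begin{equation}\label{eq:three}
 \tr\log\bigl(1+\sqrt{\mathsf N}\Lambda_b\sqrt{\mathsf N}/v^2\bigr)
 +\tr\log(1+\mathbf T\Gamma\mathbf T^*)
 +\bigl(\|\sqrt{\Lambda_b}X\|^2-\|\mathbf JX\|^2\bigr).
\end{equation}
The first term contributes
$2\|\sqrt{\mathsf N}\sqrt{\Lambda_b}\|_1\le\tr\mathsf N+\tr\Lambda_b$
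to~\eqref{eq:fid}. In the second, replace $\Gamma$ by its upper bound and apply
Jensen's inequality within each $\Pi_\tau\le\Pi_b$. This bounds it by
$\sum_{\Pi_\tau\le\Pi_b}d_\tau\log(1+z_\tau^{\rm own})$.

To prove~\eqref{eq:conv}, it remains to show that the third term contributes at
most $o(Mc)$. Substitute $v=sr_b$. The rank of $X$ is at most $\tr\Pi_b$, so
the third term is at most $\min(1,e^{2L}s^{-2})\tr\Pi_b$. By Fatou's lemma it
suffices to show, for each fixed $s>0$, that
\begin{equation}\label{eq:fixeds}
 \sum_br_b\bigl(\|\sqrt{\Lambda_b}X_b\|^2-\|\mathbf J_bX_b\|^2\bigr)\le o(Mc).
\end{equation}
Let $X_b'=(\bigoplus_m\{\rho_m\ge\epsilon r_b\})X_b$. From
$\Gamma\le1/(2v)$ and $\Gamma\le\bigoplus_m\rho_m/v^2$ we get
\[
 r_b\|X_b\|_\infty^2\le1/s,\qquad r_b\|X_b-X_b'\|_\infty^2\le\epsilon/s^2 .
\]
By~\eqref{eq:bessel}, replacing $X_b$ by $X_b'$ changes the left side
of~\eqref{eq:fixeds} by at most $K_{s,L}\sqrt\epsilon Mc$. The operators
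$\xi_b=\sqrt{r_b}(\bigoplus_m\Omega_m)X_b'$ form an edge family. For this
family, Lemma~\ref{lem:rigid} is exactly~\eqref{eq:fixeds} with $X_b'$. Letting
$\epsilon\to0$ proves~\eqref{eq:fixeds}, and hence~\eqref{eq:conv}.

Finally, $\tr\Lambda=\I[z^{\rm low}]$ and
\[ z^{\rm low}+\log(1+z^{\rm own})\le\log(1+z)+z^{\rm low}\min(1,z). \]
Split the last term at $u=A$. By Lemma~\ref{lem:tails}(c),(d)
and~\eqref{eq:offset},
\begin{align*}
 \I[z^{\rm low}\min(1,z)]
 &\le\I[\{u>A\}\min(z,z^2)]+\Pr(P=1,\ \bar t\le2A)
   +\Pr(P=1,\ \bar t>2A,\ \hat t\le A)\\
 &\le Kc\,(e^{-A/8}+e^A/L)+o(c).
\end{align*}
Take $A=\frac12\log L$. By Lemma~\ref{lem:change},
$p\le\Psi_n(M)+KcL^{-1/16}+o(c)$. Let $L\to\infty$.
\end{proof}

\section{The hypothesis testing bound}\label{sec:testing}

We first pass from success probabilities to code sizes. Put
$\zeta=\Phi^{-1}(\lambda)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
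By~\eqref{eq:rough} and Berry--Esseen, $\log M_n$ has the
expansion~\eqref{eq:third}. Keep the cutoff belonging to $M=M_n$ and change the
code size to $Me^s$. The cutoff then has width $|s|$, and the value of $\Psi$
is
\[ F(s)=e^{-s}\I[\log(1+e^sz)]. \]
By Lemma~\ref{lem:change}, $F(s)=\Psi_n(Me^s)+o(c)$ for bounded $s$.

We have $-F'(s)=e^{-s}\I[j(e^sz)]$ with $j(z)=\log(1+z)-z/(1+z)$. The function
$j$ increases and $j(z)/z^2$ decreases. So $F'(s)/F'(0)$ lies between
$e^{-|s|}$ and $e^{|s|}$. By~\eqref{eq:rough} and Berry--Esseen,
$F(0)-F(s_0)$ is of exact order $c$ for a large constant $s_0$. Therefore
$\alpha c\le-F'(s)\le Kc$ for $|s|\le1$.

Comparing $M_n$ with $M_n+1$ gives $\Psi_n(M_n)=1-\lambda+o(c)$. For fixed
$\epsilon\in(0,1)$ and large $n$, it follows that
\[
 \Psi_n(\lfloor e^{-\epsilon}M_n\rfloor)\ge1-\lambda+\alpha\epsilon c,\qquad
 \Psi_n(\lceil e^{\epsilon}M_n\rceil)\le1-\lambda-\alpha\epsilon c .
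\]
Remark~\ref{rem:max} gives $N(n,\lambda)\ge(1-o(1))e^{-\epsilon}M_n$.
Theorem~\ref{thm:converse} excludes codes of size $\lceil e^\epsilon M_n\rceil$
with average error at most $\lambda$. It also excludes larger ones, by passing
to their best codewords.
\end{proof}

Keep $M=M_n$. Let $g(\tau)$ be the density at $\sqrt V\zeta$ of the normal law
with variance $(1-\eta)V$ and mean
$c\sum_\kappa\tau_\kappa(\E[\iota|\kappa]-C)$, where $\tau_\kappa$ counts the
label $\kappa$. It is bounded, and
$\E g\to g_0=(2\pi V)^{-1/2}e^{-\zeta^2/2}$.

\begin{lemma}[Local limit]\label{lem:llt}
For a nonlattice channel and fixed $A$,
$\E\int_{|u|\le A}|z-\frac\pi2ge^{-u}|\,du\to0$.
\end{lemma}
\begin{proof}
Let $k=\lfloor\epsilon n\rfloor$. Mark by ${}^\circ$ the objects of width $0$
on the first $n-k$ positions, built from
$Y^\circ=cMe^{-kC}\sigma^{\otimes(n-k)}$. Put
\[ \Lambda'=(\Lambda^\circ+e^{-n^{1/4}}\bar r^\circ)\otimes W_0^{\otimes k}. \]
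Then $(\tau,\tilde t')$ is a sum of two independent parts. The second part is a
sum of $k$ copies of $(\kappa,\iota-C)$. The real coordinate of the first part
is within $n^{1/4}$ of $\bar t^\circ$. By Lemma~\ref{lem:tails}(b), the first
part thus obeys the same central limit theorem as $(\tau^\circ,t^\circ)$.

The variables $t$ and $t^\circ$ have different signs with probability at most
$K\sqrt\epsilon+o(1)$. By Lemma~\ref{lem:test}, the same bound holds for
$\|(P-P^\circ)\Omega\|^2$. It also holds for
$\Pr(P^\circ=0,\ \tilde t'>-A')$. The trace of $\bar r^\circ$ is polynomially
bounded, as are the dimensions of the irreducible $GL_d$--modules. So the
hypotheses of Lemma~\ref{lem:change} hold with $K\epsilon^{1/4}$ in place of
$\epsilon$. It is therefore enough to prove the claim for $z'$, with $\epsilon$
fixed.

Code the label by a vector in $\mathbb Z^{q-1}$. By the nonlattice condition,
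the differences of support points of $(\kappa,\iota)$ generate a dense subgroup
of $\mathbb Z^{q-1}\times\mathbb R$. Apply~\eqref{eq:stone} to the second part
with $\varphi=1/(2\cosh)$, and then the central limit theorem to the first
part. Uniformly in the type $\tau_0$, we find that
$\E\{\tau=\tau_0\}\varphi(\tilde t'-u)$ is $\pi/2$ times the Gaussian
approximation to the density of $(\tau,t)$ at $(\tau_0,0)$, up to
$o(n^{-q/2})$.

Divide by the multinomial probability of $\tau_0$. By~\eqref{eq:z},
$e^uz'-\frac\pi2g\to0$ in probability. The same argument with $p=0$
in~\eqref{eq:stone} gives $\E e^uz'\to\frac\pi2g_0$. Since $z'\ge0$ and $g$ is
bounded, the convergence holds in mean. Integrate over $u$ by dominated
convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For $a,\beta>0$,
\[
 \int_0^\infty\Bigl[\log\Bigl(1+\frac as\Bigr)-\frac{as}{s^2+\beta^2}\Bigr]ds
 =a\Bigl(1+\log\frac\beta a\Bigr).
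\]
Insert Lemma~\ref{lem:llt} into~\eqref{eq:local}, with $a=\pi g/2$ and $s=e^u$.
With Lemma~\ref{lem:np} this gives, for fixed $\beta$,
\[
 \tr(\rho-\beta Y)_+=1-\lambda
 -cg_0\Bigl(1+\log\frac{2\beta}{\pi g_0}-\mathcal D\Bigr)+o(c),\qquad
 \mathcal D=\lim\E\frac g{g_0}\log\frac g{g_0}.
\]
By the central limit theorem and Bayes' rule, $\mathcal D$ is the relative
entropy of the normal law with mean $\sqrt\eta\,\zeta$ and variance $1-\eta$
from the standard one:
\[ \mathcal D=\tfrac12\bigl(-\log(1-\eta)-\eta+\eta\zeta^2\bigr). \]

By Lagrange duality, the maximum of $\tr D\rho$ over tests with
$\tr D\sigma^{\otimes n}\le e^{-s}/M_n$ is
\[ \min_{\beta\ge0}\bigl[\tr(\rho-\beta Y)_++\beta ce^{-s}\bigr]. \]
The bracket is convex in $\beta$, so its minimum is determined by the pointwise
expansion above. That expansion is smallest at $\beta=g_0e^s$. The maximum thus
equals
\[ 1-\lambda-cg_0\Bigl(s-\log\frac\pi2-\mathcal D\Bigr)+o(c). \]
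Hence
$D_H^\lambda(\rho\|\sigma^{\otimes n})=\log M_n+\log\frac\pi2+\mathcal D+o(1)$,
and part (i) finishes the proof.
\end{proof}

\section{Conclusion}

For channels satisfying (A1)--(A3), we have replaced the error $O(\sqrt n)$
of~\cite{winter} and the error $O(1)$ of~\cite{khlss} by $o(1)$. Random codes
with a weighted square--root decoder attain this size. In the nonlattice case,
since $\mathcal D\ge0$, the hypothesis testing bound with reference state
$\sigma^{\otimes n}$ overestimates the size by an asymptotic factor of at least
$\pi/2$.

Unlike Winter's theorem, ours neither covers all channels nor is uniform in the
channel. Noncommutativity is needed for Lemma~\ref{lem:shift}, so classical
channels are excluded. Covariance identifies the mean output operators of the
random code, and invertibility is used in Lemmas~\ref{lem:noise}
and~\ref{lem:rigid}. For lattice channels, including qubit channels, the size
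is given by~\eqref{eq:Psi}, and we have not reduced it to a closed form.

\end{document}
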